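\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{A Short Proof of the Private Key Capacity of a Cooperative
Pairwise-Independent Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits private key generation in a finite-alphabet
pairwise-independent network (PIN) in which Alice and Bob share sources only
with $M\geq2$ honest but curious, non-colluding relays. Xu, Ding and Dai showed
that the private key capacity, under weak secrecy, is the sum of the $M$
bottleneck mutual informations minus the largest one. We give a short,
self-contained proof. Each relay hashes its whole observation once, publishes
part of the hash, and withholds the rest. The key is obtained by XORing the
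longest withheld string onto each of the others. No pairwise keys and no random
key codebook are needed, and one entropy inequality gives the rate, uniformity
and secrecy of the key together. The converse is the standard cut argument,
written out for a single cut. The same algorithm recovers the known
multiplexing gain $M-1$ in a wireless network with independent Gaussian fading.
\end{abstract}

\section{Introduction}
In the source model of Maurer \cite{maurer} and of Ahlswede and Csisz\'ar
\cite{ac}, terminals turn correlated observations into a key by talking in
public. The pairwise-independent network (PIN) \cite{ye,nitin} is the case in
which different pairs of terminals observe independent sources. It describes,
for example, terminals that estimate reciprocal and independently fading
wireless channels.

Keys that must be hidden from the terminals helping to create them were studied
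by Csisz\'ar and Narayan \cite{cn00,cn04}. For $M$ non-colluding relays, Lai,
Liang and Du \cite{lld} formed one string through each relay and XORed the
strings in disjoint pairs, which gives multiplexing gain $\lfloor M/2\rfloor$
when there is no direct link. Xu, Ding and Dai \cite{xdd} then found the
capacity of the corresponding PIN. Their scheme generates $2M$ pairwise keys,
exchanges them by public XORs, and compresses the result with a random binning
(RB) codebook. Its analysis rests on the two-terminal key theorem, a leakage
bound from \cite{lld}, and an equivocation lemma for the codebook
\cite[Lemma~2]{xdd}. The proof of that lemma and the details of the converse
are omitted in \cite{xdd}. The journal version \cite{xddk}, as its abstract
describes, also uses RB-based key generation and $M$ enhanced source models.
Among related works, \cite{zhou} treats untrusted helpers through the output
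statistics of hash functions, and \cite{ando} compares one-shot key relay over
ideal link keys with secure network coding.

This paper gives a simpler proof of the capacity theorem of \cite{xdd}, with
the same definitions, for every $M\geq2$ and all finite-alphabet sources in
that model. The simplification is in the achievability part, and comes from two
changes. First, one message from each relay lets both Alice and Bob decode
everything that relay has observed. This removes the pairwise keys, their
exchange, and the leakage bound. Second, the key is an explicit XOR, which can
be inverted from any one relay's string and a known number of extra bits. This
removes the key codebook and its equivocation lemma, and no privacy
amplification theorem takes their place. The proof assumes only the weak law of
large numbers, the basic rules for entropy, and Fano's inequality.

The ingredients are classical; the contribution is their combination. Binning
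is due to Slepian and Wolf \cite{sw} and Cover \cite{cover}. Making a key after
recovering entire observations is the method of \cite{cn04}, and bounding
equivocation through an auxiliary decoder goes back to Wyner \cite{wyner}. For
strings of equal length, our XOR is the syndrome of a repetition code, as in the
coset coding of Ozarow and Wyner \cite{ow}. Such codes are standard in secure
network coding \cite{cy}; see \cite{chk} for links of unequal capacity. The
converse applies the argument of \cite{maurer,ac} to one of the cuts
in \cite{xdd}.

\section{Pairwise Independent Network Model}\label{model}
Let $M\geq2$. The source consists of $2M$ mutually independent pairs of
finite-valued random variables
\[
 (Y_{i,\alpha},Y_{\alpha,i}),\qquad 1\leq i\leq M,\quad \alpha\in\{A,B\}.
\]
Put $X_\alpha=(Y_{1,\alpha},\dots,Y_{M,\alpha})$ and $X_i=(Y_{A,i},Y_{B,i})$.
From $n$ independent copies of the source, Alice sees $X_A^n$, Bob sees $X_B^n$,
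and relay $i$ sees $X_i^n$. A passive eavesdropper, Eve, sees only the public
discussion. Logarithms are to base 2. The remaining definitions follow
\cite{xdd}.
\begin{itemize}
\item In a \emph{code}, relays $1,\dots,M$, Alice and Bob speak cyclically on a
noiseless public channel for any finite number $q$ of rounds. The message $F_t$
of round $t$ is finite-valued. It is drawn from a distribution that depends only
on the speaker's observation and on $F^{t-1}=(F_1,\dots,F_{t-1})$. Alice then
computes $K_A=K_A(X_A^n,F^q)$ in a finite set $\mathcal K_A$, and Bob computes
$K_B=K_B(X_B^n,F^q)$.
\item A rate $R$ is \emph{achievable} if, for every $\epsilon>0$ and all large
$n$, some code satisfies
\begin{align}
 \Pr(K_A\neq K_B)&\leq\epsilon,\label{agree}\\
 H(K_A)&\geq n(R-\epsilon),\label{rate}\\
 H(K_A)&\geq\log|\mathcal K_A|-n\epsilon,\label{unif}\\
 I(K_A;X_m^n,F^q)&\leq n\epsilon,\quad 1\leq m\leq M.\label{secret}
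\end{align}
Condition \eqref{secret} is weak secrecy from each relay separately, and hence
also from Eve.
\item The supremum of the achievable rates is the \emph{private key capacity}
$C_K$.
\end{itemize}

\section{Private Key Capacity of the PIN Model}
The bottleneck mutual information of relay $i$ is
\[
 I_i=\min\{I(Y_{i,A};Y_{A,i}),\,I(Y_{i,B};Y_{B,i})\}.
\]

\begin{theorem}[Xu, Ding and Dai \cite{xdd}]\label{main}
The PIN of Section~\ref{model} has
\[
 C_K=\sum_{i=1}^M I_i-\max_{1\leq m\leq M}I_m.
\]
\end{theorem}
\begin{IEEEproof}
Number the relays so that $I_1\leq\dots\leq I_M$. (The speaking order is
immaterial, since messages may be empty.) The claimed capacity is then
\[
 C=I_1+\dots+I_{M-1}.
\]
Section~\ref{ach} shows that Algorithm~1 achieves $C$. Section~\ref{conv} shows
that secrecy from relay $M$ alone rules out any larger rate.
\end{IEEEproof}

\subsection{Proof of Achievability}\label{ach}
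Fix $\epsilon>0$, put $\delta=\epsilon/M$, and define the lengths
\[
 r_i=\lceil n(H(X_i)-I_i+\delta)\rceil,\qquad \ell_i=\lceil nI_i\rceil.
\]
Then $\ell_1\leq\dots\leq\ell_M$ and
\begin{equation}\label{len}
 n(H(X_i)+\delta)\leq r_i+\ell_i\leq n(H(X_i)+\delta)+2.
\end{equation}

\begin{figure}[htbp]
\hrule\smallskip
\textbf{Algorithm 1:} Key Generation with One Hash per Relay
\smallskip\hrule\smallskip
Step 1: Key Agreement
\begin{itemize}
\item Relay $i$ hashes $X_i^n$ to a label $(F_i,W_i)$ of $r_i+\ell_i$ bits and
publishes $F_i$.
\item Alice and Bob each decode $X_i^n$ and compute $W_i$.
\end{itemize}
Step 2: Key Distillation
\begin{itemize}
\item For each $i<M$, they XOR $W_i$ with the first $\ell_i$ bits of $W_M$. The
$M-1$ results form the key.
\end{itemize}
\smallskip\hrule
\end{figure}

\subsubsection{Key Agreement}
We use the basic binning lemma \cite{sw,cover}, and include its usual proof.

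\begin{lemma}\label{bin}
Let $(S^n,Q^n)$ be $n$ independent copies of a finite-valued pair $(S,Q)$. Label
the sequences $s^n$ by independent uniform strings of $k\geq n(H(S|Q)+\delta)$
bits. Then $S^n$ can be decoded from its label and $Q^n$ with an error
probability whose average over the labelling tends to $0$ as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
List the $s^n$ with $p(s^n|Q^n)\geq2^{-n(H(S|Q)+\delta/2)}$, and output one with
the given label, if there is any. By the law of large numbers, $S^n$ is listed
with probability tending to $1$. The list has at most
$2^{n(H(S|Q)+\delta/2)}$ entries, so another entry shares the label of $S^n$
with probability at most $2^{-n\delta/2}$.
\end{IEEEproof}

For each $i$, label the sequences $x_i^n$ in this way with $r_i+\ell_i$ bits.
Let $F_i$ be the first $r_i$ bits of the label of $X_i^n$, and $W_i$ the last
$\ell_i$ bits. The whole public discussion is $F=(F_1,\dots,F_M)$. Since the
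source pairs are independent, for $\alpha\in\{A,B\}$ we have
\[
 H(X_i|X_\alpha)=H(X_i)-I(Y_{i,\alpha};Y_{\alpha,i})\leq H(X_i)-I_i.
\]
Lemma~\ref{bin} therefore gives a decoder for $X_i^n$ from each of
\begin{equation}\label{three}
 (F_i,X_A^n),\qquad (F_i,X_B^n),\qquad (F_i,W_i),
\end{equation}
where the third uses \eqref{len} and a constant $Q$. By the union bound and
averaging, we can fix the labellings so that all $3M$ decoders are correct with
probability $1-o(1)$. From now on the code is deterministic.

\subsubsection{Key Distillation}
Write $[W]_j$ for the first $j$ bits of $W$, and set
\begin{equation}\label{key}
 K=\bigl(W_i\oplus[W_M]_{\ell_i}\bigr)_{i=1}^{M-1}.
\end{equation}
This string has $\ell=\ell_1+\dots+\ell_{M-1}\geq nC$ bits. Alice and Bob
evaluate \eqref{key} on the labels of their decoded sequences, obtaining $K_A$
and $K_B$ in $\mathcal K_A=\{0,1\}^\ell$. Thus $K_A=K_B=K$ with probability
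$1-o(1)$, which gives \eqref{agree}.

\textbf{Analysis of the key rate and secrecy:}
Fix a relay $m$, and let $D$ be the last $\ell_M-\ell_m$ bits of $W_M$. The
proof rests on one observation:
\begin{equation}\label{invert}
 (K,W_m,D)\ \text{determines}\ (W_1,\dots,W_M).
\end{equation}
Indeed, if $m=M$, then $W_M$ is given. If $m<M$, XORing $W_m$ with the $m$th
block of $K$ yields $[W_M]_{\ell_m}$, and $D$ is the rest of $W_M$. In either
case, $W_M$ and $K$ yield every other $W_i$.

Let $\mathbf X=(X_1^n,\dots,X_M^n)$. Since $X_m^n$ determines $W_m$,
\eqref{invert} and the third decoders in \eqref{three} recover $\mathbf X$ from
$(X_m^n,F,K_A,D)$ with probability $1-o(1)$. As $\mathbf X$ takes $2^{O(n)}$
values, Fano's inequality gives $H(\mathbf X|X_m^n,F,K_A,D)=o(n)$. The relays'
observations are independent and $F_m$ is a function of $X_m^n$, so by the chain
rule
\begin{align*}
 n\sum_{i\neq m}&H(X_i)=H(\mathbf X|X_m^n)\\
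 &\leq H(F|X_m^n)+H(K_A|X_m^n,F)+H(D)+o(n)\\
 &\leq\sum_{i\neq m}r_i+H(K_A|X_m^n,F)+\ell_M-\ell_m+o(n).
\end{align*}
Now $nH(X_i)-r_i\geq\ell_i-n\delta-2$ by \eqref{len}, and
$\sum_{i\neq m}\ell_i-(\ell_M-\ell_m)=\ell$. Hence
$H(K_A|X_m^n,F)\geq\ell-(M-1)n\delta-o(n)$. For large $n$ and every $m$, it
follows that
\begin{equation}\label{squeeze}
 \ell-n\epsilon\leq H(K_A|X_m^n,F)\leq H(K_A)\leq\ell.
\end{equation}
Since $\log|\mathcal K_A|=\ell\geq nC$, this gives \eqref{rate} with $R=C$,
\eqref{unif} and \eqref{secret}. So $C$ is achievable.

\begin{Remark}
The XOR scheme of \cite{lld} spends a fresh string to mask each block of the
key. In \eqref{key}, one string masks all the blocks. This suffices because each
relay knows only one $W_i$.
\end{Remark}

\subsection{Proof of Converse}\label{conv}
Take any code, possibly randomized and interactive, that satisfies
\eqref{agree}--\eqref{secret} with $\epsilon\leq1/2$. Assign each relay $i<M$ to
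Alice if $I(Y_{i,A};Y_{A,i})>I(Y_{i,B};Y_{B,i})$, and to Bob otherwise. Let $U$
collect the observations of Alice and her relays, let $V$ collect those of Bob
and his relays, and let $Z=X_M^n$.

The quantity $I(U;V|Z)$ is additive over the $2M$ independent source pairs. A
pair contributes only if one of its members lies in $U$ and the other in $V$.
Relay $M$ has no such pair. Each relay $i<M$ has exactly one, and it contributes
$nI_i$. Hence $I(U;V|Z)=nC$.

Discussion cannot increase this quantity. If the observation of the speaker in
round $t$ is part of $(U,Z)$, then $I(F_t;V|U,Z,F^{t-1})=0$, so
\begin{align*}
 I(U;V|Z,F^t)&\leq I(U,F_t;V|Z,F^{t-1})\\
 &=I(U;V|Z,F^{t-1}).
\end{align*}
Otherwise it is part of $V$, and the same holds with $U$ and $V$ exchanged.
Given $F^q$, the keys $K_A$ and $K_B$ are functions of $U$ and $V$,
respectively. Therefore
\[
 I(K_A;K_B|Z,F^q)\leq I(U;V|Z,F^q)\leq nC.
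\]
Let $h_2$ be the binary entropy function. By \eqref{secret}, \eqref{agree} and
Fano's inequality,
\begin{align*}
 H(K_A)&\leq I(K_A;Z,F^q)+I(K_A;K_B|Z,F^q)\\
 &\qquad+H(K_A|K_B)\\
 &\leq n\epsilon+nC+h_2(\epsilon)+\epsilon\log|\mathcal K_A|.
\end{align*}
Applying \eqref{unif} and then \eqref{rate}, we obtain
\[
 (1-\epsilon)(R-\epsilon)\leq C+\epsilon+\epsilon^2+h_2(\epsilon).
\]
Letting $\epsilon\to0$ gives $R\leq C$. This completes the proof of
Theorem~\ref{main}.

\section{Key Generation in a Wireless Network}
We now check that Algorithm~1 also yields the wireless corollary of \cite{xdd}.

\subsection{Model}
Relay $i$ and terminal $\alpha\in\{A,B\}$ share a reciprocal channel with a
$\mathcal N(0,\sigma_{\alpha,i}^2)$ gain, where $\sigma_{\alpha,i}>0$. The gains
are constant on blocks of $T$ symbols, and independent across channels and
blocks. In each block, the terminals send training sequences of power $P$ and
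fixed positive lengths $T_1,\dots,T_M,T_A,T_B$ that sum to $T$. With white
Gaussian noise of variance $\sigma^2>0$, the two ends of a channel learn its gain
up to independent Gaussian errors of variances $\sigma^2/(T_iP)$ and
$\sigma^2/(T_\alpha P)$. The mutual information of their estimates is
\[
 J_{\alpha,i}=\frac12\log\left(1+
 \frac{T_iT_\alpha P^2\sigma_{\alpha,i}^4}
 {\sigma^4+(T_i+T_\alpha)P\sigma^2\sigma_{\alpha,i}^2}\right).
\]
Whatever else Eve or a relay receives during training is assumed independent of
the collection of all these estimates.

\subsection{Application of Algorithm 1}
\begin{corollary}
In this model, let $J_i=\min\{J_{A,i},J_{B,i}\}$. Algorithm~1, applied to
quantized estimates, achieves every private key rate per symbol below
\[
 R^G=\frac1T\Bigl(\sum_{i=1}^MJ_i-\max_iJ_i\Bigr).
\]
The multiplexing gain $\lim_{P\to\infty}2TR^G/\log P$ equals $M-1$.
\end{corollary}
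\begin{IEEEproof}
The mutual information of two real random variables is the supremum of that of
their finite quantizations \cite[Sec.~8.5]{ct}. Quantizing each estimate thus
gives a finite PIN with every $I_i$ as close to $J_i$ as desired. The proof of
\eqref{squeeze} remains valid when we condition on the unquantized observation
of relay $m$ in place of $X_m^n$, since that observation determines $X_m^n$ and
is independent of $(X_i^n)_{i\neq m}$. This proves the first claim. The second
follows from $J_{\alpha,i}=\frac12\log P+O(1)$.
\end{IEEEproof}

\section{Conclusion}
We have reproved the weak-secrecy private key capacity theorem of Xu, Ding and
Dai for the finite-alphabet PIN with $M$ non-colluding relays. One hash per
relay and $M-1$ XORs of strings achieve the capacity. The analysis reduces to
the inversion property \eqref{invert} and one use of Fano's inequality, and a
single cut supplies the matching upper bound.

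\end{document}
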